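# Stable Quaternion Principal Component Pursuit with a Missing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a low-rank quaternion matrix can be recovered when one of its four real components, or channels, is never observed. Let $U,V$ contain its singular vectors, and let $\beta$ be the largest of $\|U^*qU\|$ and $\|V^*qV\|$ over $q\in\{\mathbf i,\mathbf j,\mathbf k\}$. If $\beta<1/3$, nuclear norm minimization recovers the missing channel from the other three, and the constant $1/3$ is sharp. If, in addition, the matrix is $n\times n$, of rank $r$ and $\mu$-incoherent with $\mu r\le c(\beta)\sqrt n$, then principal component pursuit recovers all four channels stably with high probability. It tolerates bounded noise and a small constant fraction of gross errors with random locations and fixed directions. The order $\sqrt n$ is optimal for this convex program, while uniformly random singular vectors allow rank of order $n/\log n$. A sign ambiguity rules out the recovery of two missing channels, and of the real part of a complex matrix.

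**Key words:** *quaternion principal component pursuit, missing channel, nuclear norm, dual certificate, sharp threshold*

**Mathematics Subject Classification:** *15A83, 15B33, 90C25*

## 1 Introduction

Principal component pursuit (PCP) separates a low-rank matrix from sparse gross errors by convex optimization. Candès et al. in [2] proved exact recovery for incoherent real matrices with randomly located errors, and Zhou et al. in [15] proved stability under dense noise. Much sharper bounds for random noise were later obtained by Chen et al. in [5]. Chan and Yang in [3] introduced quaternion PCP, and Jia et al. in [7] proved exact recovery from a random subset of corrupted entries. Li and Zhang in [8] extended the stability theorem to quaternion matrices. Their bound on the squared error is $Cn^2\delta^2$ for an $n\times n$ matrix and noise of Frobenius norm $\delta$.

These quaternion guarantees have the same form as the real ones, and every observed entry is observed in all four channels. A color image, however, supplies only three channels, and its real part is set to zero by convention. Song et al. in [10] and Chen and Ng in [4] impose this convention as a constraint. It is noted in [4, Remark 1] that deleting the real part can increase both the rank and the nuclear norm. This suggests a different question about the model of [8]. *If the real part is treated as unknown, can stable PCP recover it from the three corrupted imaginary parts?*

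The closest recovery theorems that we know do not cover this situation. Wright et al. in [13] studied PCP with measurements from a random subspace. Ganesh et al. in [6, Theorem 2] allowed a fixed subspace of missing measurements, but their condition restricts its dimension to $O(\sqrt n)$. Here the missing subspace is fixed and has dimension $n^2$, a quarter of the whole space. Saunderson et al. in [9] found the sharp coherence threshold $1/2$ for another fixed pattern, the missing diagonal of a positive semidefinite matrix, with the remaining entries known exactly.

We show that the answer is yes under explicit conditions, and that noncommutativity is the reason. The column space of a quaternion matrix need not be invariant under left multiplication by $\mathbf i,\mathbf j,\mathbf k$. Suppose that both singular subspaces make angles of cosine less than $1/3$ with these three rotated copies. We then construct a subgradient of the nuclear norm with zero real part and with the best possible worst-case margin. For incoherent square matrices with $\mu r$ at most a small multiple of $\sqrt n$, and randomly located gross errors with fixed directions, this gives squared error $O(\mu rn\delta^2)$ in all four channels. Both $1/3$ and the order $\sqrt n$ are optimal for the program. The angle condition forces all four channels to be nonzero, so a color image enters as the *imaginary part* of a low-rank matrix.

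Section 2 fixes notation and lists the tools we use. Section 3 states the model and the results and then proves them. Section 4 concludes.

## 2 Preliminaries

Let $\mathbb Q$ be the quaternion algebra and put $(q_0,q_1,q_2,q_3)=(1,\mathbf i,\mathbf j,\mathbf k)$. A matrix $X\in\mathbb Q^{n_1\times n_2}$ can be written as $\sum_aX_aq_a$ with real *channels* $X_a$. We write $\operatorname{Re}X=X_0$ and $\operatorname{Im}X=X-X_0$, and call $X$ *pure* if $X_0=0$. Direct calculation gives
$$
\sum_{a=0}^3q_aX\bar q_a=4\operatorname{Re}X,\qquad \operatorname{Re}(\bar q_aXq_a)=\operatorname{Re}X. \tag{2.1}
$$
Taking conjugate transposes if necessary, we assume $n_1\ge n_2\ge2$.

Matrix spaces carry the *real* inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^*Y)$. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The sum and the maximum of the moduli of the entries are $\|X\|_1$ and $\|X\|_\infty$. We use the quaternion singular value decomposition and the unitary diagonalization of normal matrices [14], and the duality of the spectral and nuclear norms [7].

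Let $L_0=U\Sigma V^*$ be a reduced singular value decomposition of rank $r\ge1$. Set
$$
T=\{UY^*+ZV^*:\ Y\in\mathbb Q^{n_2\times r},\ Z\in\mathbb Q^{n_1\times r}\}.
$$
Orthogonal projections are denoted by $P$, so that $P_{T^\perp}X=(I-UU^*)X(I-VV^*)$. For an index set $\Omega$, the projection $P_\Omega$ keeps the entries in $\Omega$, and $P_{\Omega^\perp}=I-P_\Omega$.

**Proposition 2.1** (cf. [7]). *The subgradients of $\|\cdot\|_*$ at $L_0$ are the matrices $\Lambda=UV^*+W$ with $W\in T^\perp$ and $\|W\|\le1$. Each of them satisfies, for all $H$,*
$$
\|L_0+H\|_*\ge\|L_0\|_*+\langle\Lambda,H\rangle+(1-\|W\|)\|P_{T^\perp}H\|_*. \tag{2.2}
$$

*Proof.* By duality, $\Lambda$ is a subgradient if and only if $\|\Lambda\|\le1$ and $\langle\Lambda,L_0\rangle=\|L_0\|_*$. For a contraction, this equality is equivalent to $\Lambda V=U$ and $\Lambda^*U=V$, which proves the first claim. For (2.2), use a subgradient $UV^*+W'$ with $\langle W',H\rangle=\|P_{T^\perp}H\|_*$, and note that $\langle W,H\rangle\le\|W\|\|P_{T^\perp}H\|_*$. □

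Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless a dependence is stated.

**Proposition 2.2** ([12, Chapters 4 and 5], [11, Theorem 1.1]).

1. *If $x$ is uniform on the unit sphere of $\mathbb R^m$ and $f$ is $1$-Lipschitz, then $\mathbb P(|f(x)-\mathbb Ef(x)|>t)\le2e^{-cmt^2}$.*
2. *The unit sphere of $\mathbb Q^m$ has a $1/4$-net with at most $9^{4m}$ points. Over such nets, $\|X\|\le2\max_{x,y}\operatorname{Re}(x^*Xy)$.*
3. *Let $X_k$ be independent real positive semidefinite $d\times d$ matrices with $\|X_k\|\le\nu$. If $t\ge e^2\|\sum_k\mathbb EX_k\|$, then $\mathbb P(\|\sum_kX_k\|\ge t)\le de^{-t/\nu}$.*

## 3 Main Model and Results

### 3.1 Stable quaternion PCP with a missing channel

We observe the pure matrix
$$
M=\operatorname{Im}L_0+S_0+Z_0,\qquad\|Z_0\|_F\le\delta,
$$
where $S_0$ and $Z_0$ are pure. Equivalently, the real part of the data may be corrupted arbitrarily at every entry, and we discard it. We solve
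$$
\begin{aligned}
\min\quad&\|L\|_*+\lambda\|S\|_1\\
\text{s.t.}\quad&\|M-\operatorname{Im}L-S\|_F\le\delta,\quad L\in\mathbb Q^{n_1\times n_2},\quad S\text{ pure}.
\end{aligned}\tag{3.1}
$$

Define the *channel coherence* of $L_0$ by
$$
\beta(L_0)=\max_{q\in\{\mathbf i,\mathbf j,\mathbf k\}}\max\{\|U^*qU\|,\|V^*qV\|\}.
$$
The number $\|U^*qU\|$ is the cosine of the smallest angle between the ranges of $U$ and $qU$. A complex matrix has $\beta(L_0)=1$, because its singular vectors can be chosen to commute with $\mathbf i$. In contrast, $U=V=\frac12(1,\mathbf i,\mathbf j,\mathbf k)^T\otimes I_r$ gives $\beta(L_0)=0$.

Multiplication by $\bar q_a$ preserves $\beta(L_0)$ and all the norms above, and moves channel $a$ to the real part. Our results therefore apply to any one specified missing channel.

**Assumption 3.1.** The singular vectors satisfy $\max_i\|U^*e_i\|^2\le\mu r/n_1$ and $\max_j\|V^*e_j\|^2\le\mu r/n_2$.

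**Assumption 3.2.** A pure matrix $D$ with entries of modulus one is fixed. Each index belongs to $\Omega$ independently with probability $\rho$. The matrix $S_0$ vanishes off $\Omega$, and $(S_0)_{ij}=s_{ij}D_{ij}$ on $\Omega$, with arbitrary magnitudes $s_{ij}\ge0$.

**Theorem 3.1.** *For each $\beta\in[0,1/3)$ there are $\rho_r,\rho_s,C>0$, depending only on $\beta$, with the following property. Suppose that Assumptions 3.1 and 3.2 hold and*
$$
\beta(L_0)\le\beta,\qquad\mu r\le\rho_r\min\Big\{\sqrt{n_2},\frac{n_2}{\log n_1}\Big\},\qquad\rho\le\rho_s.
$$
*Then, with probability at least $1-Cn_1^{-10}$, every solution of (3.1) with $\lambda=1/\sqrt{n_1}$ satisfies*
$$
\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\le C\mu r\,n_1\delta^2, \tag{3.2}
$$
*simultaneously for all magnitudes $s_{ij}$, all $\delta\ge0$ and all admissible $Z_0$.*

The error in (3.2) includes the unobserved real part, and recovery is exact when $\delta=0$. For random matrices the coherence condition holds with high probability, and the rank can be much larger.

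**Theorem 3.2.** *Let $U,V$ be independent and uniformly distributed among quaternion matrices with orthonormal columns, and let the positive singular values be arbitrary. There are absolute constants $c_1,c_2,C>0$ such that:*

1. *If $r\le c_1n_2$, then $\beta(L_0)\le1/4$ with probability at least $1-Ce^{-c_1n_2}$.*
2. *Let Assumption 3.2 hold, with $\Omega$ independent of $(U,V)$. If $\rho\le c_2$ and $r+\log n_1\le c_2n_2/\log n_1$, then the conclusion of Theorem 3.1 holds with $\mu r$ replaced by $r+\log n_1$.*

The next theorem gives the limits of these results. Put
$$
\theta(\beta)=\frac{1+3\beta}{3(1-\beta)},\qquad0\le\beta<1,
$$
so that $\theta(\beta)<1$ exactly when $\beta<1/3$.

**Theorem 3.3.** *In parts 1 and 2, let $n_1=n_2=n$ be divisible by $8$, and let $\delta=0$.*

1. *For every $\beta\in[0,1)$ there is a rank-one $L_0$ with $\mu\le8$ and $\beta(L_0)=\beta$ such that $\|W\|\ge\theta(\beta)$ whenever $W\in T^\perp$ and $UV^*+W$ is pure. If $\beta>1/3$, then $(L_0,S_0)$ does not solve (3.1) for any $S_0$ or any $\lambda>0$.*
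2. *Let $\beta\in(0,1/3)$ and let $1\le\ell\le n/8$ be an integer. There is a rank-two $L_0$ with $\beta(L_0)\le\beta$ that satisfies Assumption 3.1 and $\|UV^*\|_\infty\le\sqrt{\mu r}/n$ with $\mu r=n/\ell$, and has the following property. If $S_0$ has more than $16n\ell^2/\beta^2$ nonzero entries, then $(L_0,S_0)$ does not solve (3.1) for any $\lambda>0$.*
3. *For every $L_0$, changing the signs of two channels preserves the singular values, $\mu$ and $\beta(L_0)$. Moreover, if one channel of $L_0$ vanishes, then $\beta(L_0)\ge1/3$.*

In part 2, fix $\rho>0$ and take $\ell=\lfloor\beta\sqrt{\rho n}/8\rfloor$ with $n$ large. Then $\mu r=O(\sqrt n)$, and any corruption of more than $\rho n^2/4$ entries defeats the program. Thus the order $\sqrt n$ is optimal, even under the extra bound on $\|UV^*\|_\infty$ assumed in [8]. With all four channels observed, [8] allows $\mu r$ of order $n/\log^2n$.

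By part 3, two missing channels are ambiguous unless both vanish. If $L_0$ is pure or complex, one of the two sign changes can be applied to a zero channel, so even one missing nonzero channel is ambiguous.

### 3.2 Pure subgradients of the nuclear norm

In this subsection and the next, $\beta(L_0)\le\beta<1/3$, $\gamma=1-3\beta$ and $\theta=\theta(\beta)$. Note that
$$
1-\theta=\frac{2\gamma}{3(1-\beta)}\ge\frac{2\gamma}3. \tag{3.3}
$$
Put $U_a=q_aU$, $\mathbf U=[U_0,U_1,U_2,U_3]$ and $A=\mathbf U^*\mathbf U$. Define $V_a$, $\mathbf V$ and $B=\mathbf V^*\mathbf V$ in the same way. The blocks $A_{ab}=U^*\bar q_aq_bU$ satisfy $A_{aa}=I$ and $\|A_{ab}\|\le\beta$ for $a\ne b$, and so do those of $B$. Hence
$$
\gamma I\preceq A,B\preceq(1+3\beta)I. \tag{3.4}
$$

**Lemma 3.4.** *For every real matrix $R$ and every $H\in T$,*
$$
\|P_{T^\perp}R\|_F^2\ge\frac\gamma2\|R\|_F^2,\qquad\|\operatorname{Im}H\|_F^2\ge\frac\gamma2\|H\|_F^2.
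$$
*Under Assumption 3.1, every $X$ in $\mathcal T:=\{\operatorname{Im}H:H\in T\}$ satisfies*
$$
\|X\|_\infty^2\le\nu\|X\|_F^2,\qquad\nu=\frac{4\mu r}{\gamma n_2}. \tag{3.5}
$$

*Proof.* Since $R$ is real, $U_a^*R=U^*R\bar q_a$. Therefore
$$
\|U^*R\|_F^2=\tfrac14\|\mathbf U^*R\|_F^2\le\tfrac{1+3\beta}4\|R\|_F^2,
$$
and the same bound holds for $\|RV\|_F^2$. It follows that $\|P_TR\|_F^2\le(1-\gamma/2)\|R\|_F^2$, which is the first inequality. The operators $P_T\circ\operatorname{Re}$ and $\operatorname{Re}\circ P_T$ are adjoint and so have equal norms. This gives the second inequality.

Finally, $H\in T$ is the orthogonal sum of $UU^*H$ and $(I-UU^*)HVV^*$. The Cauchy–Schwarz inequality yields
$$
|H_{ij}|^2\le(\|U^*e_i\|^2+\|V^*e_j\|^2)\|H\|_F^2\le\frac{2\mu r}{n_2}\|H\|_F^2,
$$
and (3.5) follows from the second inequality. □

The following construction is the main step of the paper. By Theorem 3.3(1), its bound on $\|W_0\|$ is optimal for every $\beta\in[0,1/3)$.

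**Theorem 3.5.** *If $\beta(L_0)\le\beta<1/3$, there is $W_0\in T^\perp$ with $\|W_0\|\le\theta(\beta)$ such that $\Lambda_0=UV^*+W_0$ is pure. Moreover,*
$$
\operatorname{rank}\Lambda_0\le4r,\qquad|(\Lambda_0)_{ij}|\le\frac4\gamma\|U^*e_i\|\|V^*e_j\|. \tag{3.6}
$$

*Proof.* We construct four matrices $Q_a$ such that
$$
U_a^*Q_a=0,\qquad Q_aV_a=0,\qquad\sum_aQ_a=\mathbf U\mathbf V^*,\qquad\|Q_a\|\le\theta, \tag{3.7}
$$
and then average them. The indices $a,b,c,d$ range over $\{0,1,2,3\}$.

**1) A scalar identity.** For distinct $a,b,c$, let $\varepsilon_{abc}$ be the sign of the permutation obtained by appending the fourth index. Otherwise let $\varepsilon_{abc}=0$. For $a\ne b$, set
$$
g_c^{ab}=\begin{cases}0,&c=a,\\1,&c=b,\\3/2,&\text{otherwise},\end{cases}\qquad h_c^{ab}=\frac{\sqrt3}2\varepsilon_{abc}.
$$
Then, for all $b,c,d$,
$$
\sum_{a\ne b}\big(g_c^{ab}g_d^{ab}-h_c^{ab}h_d^{ab}\big)=3. \tag{3.8}
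$$
There are four cases.

- If $c=d=b$, the sum is $1+1+1$.
- If exactly one of $c,d$ equals $b$, it is $0+\frac32+\frac32$.
- If $c=d\ne b$, it is $2(\frac94-\frac34)$.
- If $b,c,d$ are distinct, only the fourth index contributes, and it gives $\frac94+\frac34$.

**2) The matrices $Q_a$.** Define $G_a,K_a\in\mathbb Q^{4r\times3r}$, with block rows indexed by $c$ and block columns by $b\ne a$, through
$$
(G_a)_{cb}=g_c^{ab}A_{cb},\qquad(K_a)_{cb}=h_c^{ab}A_{cb}.
$$
Define $G_a',K_a'$ in the same way from $B$. Put
$$
E_a=\mathbf UA^{-1}[G_a,K_a],\qquad F_a=\mathbf VB^{-1}[G_a',-K_a'],\qquad Q_a=\tfrac13E_aF_a^*.
$$
Block row $a$ of $\mathbf U^*E_a=[G_a,K_a]$ vanishes, so $U_a^*E_a=0$. Similarly $V_a^*F_a=0$. By (3.8), the $(c,d)$ block of $\sum_a(G_aG_a'^*-K_aK_a'^*)$ is $3\sum_bA_{cb}B_{bd}$. Thus
$$
\sum_aQ_a=\mathbf UA^{-1}(AB)B^{-1}\mathbf V^*=\mathbf U\mathbf V^*.
$$

**3) The norm of $Q_a$.** Fix $a$. Let $J$ be the $3r\times3r$ matrix, indexed by $c,b\ne a$, with $J_{cb}=A_{cb}$ if $\varepsilon_{abc}=1$ and $J_{cb}=0$ otherwise. It has at most one nonzero block in each block row and each block column, so $\|J\|\le\beta$.

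Put $N=J+J^*$. Deleting block row and column $a$ from $A$ leaves $I+N$. Deleting the zero block row from $G_a$ and $K_a$ leaves $G=I+\frac32N$ and $K=\frac{\sqrt3}2(J-J^*)$. Since $\|N\|\le2\beta$,
$$
GG^*+KK^*=I+3N+\tfrac32N^2+\tfrac32(JJ^*+J^*J)\preceq(1+9\beta^2)I+3N. \tag{3.9}
$$
Let $x\in\mathbb Q^{4r}$, and let $y$ be $x$ with block $a$ deleted. Completing the square in that block gives
$$
x^*Ax\ge y^*(I+N)y-\Big\|\sum_{b\ne a}A_{ab}y_b\Big\|^2\ge y^*\big((1-3\beta^2)I+N\big)y. \tag{3.10}
$$
By the definition of $\theta$,
$$
3\theta\big((1-3\beta^2)I+N\big)-\big((1+9\beta^2)I+3N\big)=3(1-\theta)(2\beta I-N)\succeq0.
$$
Together with (3.9) and (3.10), this shows that $G_aG_a^*+K_aK_a^*\preceq3\theta A$. Hence
$$
\|E_a\|^2=\|A^{-1/2}[G_a,K_a]\|^2\le3\theta.
$$
In the same way $\|F_a\|^2\le3\theta$, and (3.7) is proved.

**4) Averaging.** Let $W_0=-\frac14\sum_a\bar q_aQ_aq_a$. By (3.7), $U^*W_0=0$, $W_0V=0$ and $\|W_0\|\le\theta$. By (2.1), $\mathbf U\mathbf V^*=4\operatorname{Re}(UV^*)$, and so
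$$
\operatorname{Re}W_0=-\tfrac14\operatorname{Re}\sum_aQ_a=-\operatorname{Re}(UV^*).
$$
Thus $\Lambda_0$ is pure.

Let $\Pi_1,\Pi_2$ project onto the ranges of $\mathbf U,\mathbf V$. These ranges have dimension $4r$ and are invariant under left multiplication by each $q_a$, so $\Lambda_0=\Pi_1\Lambda_0\Pi_2$. By (3.4),
$$
\|\Pi_1e_i\|^2\le\gamma^{-1}\|\mathbf U^*e_i\|^2=4\gamma^{-1}\|U^*e_i\|^2,
$$
and likewise for $\Pi_2$. Since $\|\Lambda_0\|=1$, (3.6) follows. □

The idea behind (3.8) comes from the multiplication of shared secrets in [1]. For fixed $b$ and $c$, the three numbers $g_c^{ab}+\sqrt{-1}\,h_c^{ab}$ are the values of an affine polynomial with constant term $1$ at the cube roots of unity. Averaging a product of two such polynomials over these roots returns its constant term.

Without noise or gross errors, no incoherence assumption is needed.

**Corollary 3.6.** *If $\beta(L_0)\le\beta<1/3$, then every real matrix $R$ satisfies*
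$$
\|L_0+R\|_*\ge\|L_0\|_*+\tfrac13(1-3\beta)^{3/2}\|R\|_F.
$$
*In particular, $L_0$ is the unique minimizer of $\|L\|_*$ subject to $\operatorname{Im}L=\operatorname{Im}L_0$.*

*Proof.* Since $\Lambda_0$ is pure, $\langle\Lambda_0,R\rangle=0$. Apply (2.2), (3.3) and Lemma 3.4. □

### 3.3 Stable recovery

We now adjust $\Lambda_0$ on the corrupted entries. The next lemma adapts the least-squares certificate and the sign derandomization of [2].

**Lemma 3.7.** *For every $\epsilon\in(0,1)$ there is $c(\epsilon)>0$ with the following property. Let $\mathcal T$ be a real subspace of pure matrices on which $\|X\|_\infty^2\le\nu\|X\|_F^2$. Let $D'$ be a fixed pure matrix with $\|D'\|_\infty\le1$, and let $\Omega$ be as in Assumption 3.2. Suppose that $\rho\le c(\epsilon)$ and $\nu\log n_1\le c(\epsilon)$. Then, with probability at least $1-Cn_1^{-10}$, we have $\|P_\Omega P_{\mathcal T}\|\le1/2$ and there is a pure $Y\perp\mathcal T$ such that*
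$$
P_\Omega Y=P_\Omega D',\qquad\|P_{\Omega^\perp}Y\|_\infty\le\epsilon,\qquad\|Y\|\le\epsilon\sqrt{n_1}.
$$

*Proof.* Let the variables $\xi_{ij}$ be independent, equal to $1$ and to $-1$ with probability $\rho$ each, and equal to $0$ otherwise. Realize $\Omega$ as $\{\xi_{ij}=1\}$. Put $\Omega'=\{\xi_{ij}\ne0\}$ and $\Xi=(\xi_{ij}D'_{ij})$. Let $\sigma\in(0,1/2]$ be a small absolute multiple of $\epsilon$. The constant $c(\epsilon)$ is chosen after $\sigma$.

**1) The projection.** The operator $P_{\mathcal T}P_{\Omega'}P_{\mathcal T}$ is a sum of independent positive semidefinite operators of norm at most $\nu$, and its mean is $2\rho P_{\mathcal T}$. For small $c(\epsilon)$, Proposition 2.2(3) gives
$$
\|P_{\Omega'}P_{\mathcal T}\|\le\sigma \tag{3.11}
$$
except with probability at most $3n_1^2e^{-\sigma^2/\nu}\le3n_1^{-10}$.

**2) The matrix $\Xi$.** The ratio $(\cosh t-1)/(e^{\sigma^2t^2/2}-1)$ is bounded in $t\ne0$. Hence, for small $c(\epsilon)$,
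$$
\mathbb Ee^{t\xi_{ij}}=1+2\rho(\cosh t-1)\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).
$$
For unit vectors $x,y$, the variable $\operatorname{Re}(x^*\Xi y)$ is a linear combination of the $\xi_{ij}$ whose squared coefficients sum to at most $1$. It therefore exceeds $t\sigma$ with probability at most $e^{-t^2/2}$. Taking $t=\sqrt{40n_1}$ and using Proposition 2.2(2), we get $\|\Xi\|\le C\sigma\sqrt{n_1}$ except with probability at most $e^{-2n_1}$.

**3) The correction.** Condition on a set $\Omega'$ satisfying (3.11). The operator $\mathcal G=P_{\mathcal T}P_{\Omega'^\perp}P_{\mathcal T}$ is invertible on $\mathcal T$, with $\|\mathcal G^{-1}\|\le4/3$. Put
$$
\mathcal A=P_{\Omega'^\perp}\mathcal G^{-1}P_{\mathcal T}P_{\Omega'},\qquad Y'=\Xi-\mathcal A\Xi.
$$
Then $Y'$ is pure, $P_{\mathcal T}Y'=0$ and $P_{\Omega'}Y'=\Xi$. Also,
$$
\|\mathcal AX\|_F\le2\sigma\|X\|_F,\qquad\|\mathcal AX\|_\infty\le\sqrt\nu\,\|X\|_F.
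$$

The signs on $\Omega'$ are conditionally independent and uniform. If $f$ is a real linear functional with $|f(X)|\le\alpha\|X\|_F$, Hoeffding's inequality gives $\mathbb P(|f(\Xi)|>t\alpha\mid\Omega')\le2e^{-t^2/2}$. Apply this to $\operatorname{Re}(x^*(\mathcal AX)y)$ over the nets, with $t=\sqrt{40n_1}$. Apply it also to each real coordinate of $\mathcal AX$, with $t=\sqrt{24\log n_1}$. Combining the three steps, we obtain an event $\mathcal E$ of probability at least $1-Cn_1^{-10}$ on which (3.11) holds and
$$
\|Y'\|\le C\sigma\sqrt{n_1},\qquad\|\mathcal A\Xi\|_\infty\le C\sqrt{\nu\log n_1}.
$$

**4) Removing the extra randomness.** By Markov's inequality, $\mathbb P(\mathcal E\mid\Omega)\ge1/2$ except with probability at most $Cn_1^{-10}$. For such an $\Omega$, let $Y=\mathbb E[Y'\mid\Omega,\mathcal E]$. Then $Y$ is pure, $Y\perp\mathcal T$, $P_\Omega Y=P_\Omega D'$ and $\|Y\|\le C\sigma\sqrt{n_1}$. For $(i,j)\notin\Omega$,
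$$
|Y_{ij}|\le\mathbb P(\xi_{ij}=-1\mid\Omega,\mathcal E)+C\sqrt{\nu\log n_1}\le\frac{2\rho}{1-\rho}+C\sqrt{\nu\log n_1}.
$$
The choices of $\sigma$ and $c(\epsilon)$ give the required bounds on $Y$. Finally, $\Omega$ is contained in some $\Omega'$ satisfying (3.11), so $\|P_\Omega P_{\mathcal T}\|\le1/2$. □

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, with $\beta(L_0)\le\beta<1/3$ and $\lambda=1/\sqrt{n_1}$. Suppose that there is a fixed pure matrix $\Lambda_0=UV^*+W_0$ with*
$$
W_0\in T^\perp,\qquad\|W_0\|\le\theta(\beta),\qquad\|\Lambda_0\|_\infty\le\lambda/4.
$$
*If $\rho$ and $\mu r(\log n_1)/n_2$ are at most a sufficiently small constant depending only on $\beta$, then the conclusion of Theorem 3.1 holds.*

*Proof.* Apply Lemma 3.7 with $\mathcal T$ and $\nu$ from Lemma 3.4, with $\epsilon=\gamma/8$, and with $D'=(\lambda D-\Lambda_0)/(2\lambda)$. The resulting event does not depend on the magnitudes $s_{ij}$ or on the noise.

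A pure matrix orthogonal to $\mathcal T$ is orthogonal to $T$. Therefore, by (3.3), the pure matrix $\Lambda=\Lambda_0+2\lambda Y=UV^*+W$ satisfies
$$
W\in T^\perp,\quad\|W\|\le1-\frac\gamma3,\quad P_\Omega\Lambda=\lambda P_\Omega D,\quad\|P_{\Omega^\perp}\Lambda\|_\infty\le\frac\lambda2. \tag{3.12}
$$

Let $H_L=\hat L-L_0$, $H_S=\hat S-S_0$ and $\Delta=\operatorname{Im}H_L+H_S$. Both $(\hat L,\hat S)$ and $(L_0,S_0)$ are feasible, so $\|\Delta\|_F\le2\delta$. By (3.12),
$$
\lambda\|\hat S\|_1\ge\lambda\|S_0\|_1+\langle\Lambda,H_S\rangle+\frac\lambda2\|P_{\Omega^\perp}H_S\|_1.
$$
Add this to (2.2) and use the optimality of $(\hat L,\hat S)$. Since $\Lambda$ is pure and $\|\Lambda\|_F\le\sqrt{n_2}$, we obtain
$$
\frac\gamma3\|P_{T^\perp}H_L\|_*+\frac\lambda2\|P_{\Omega^\perp}H_S\|_1\le-\langle\Lambda,\Delta\rangle\le2\sqrt{n_2}\,\delta. \tag{3.13}
$$

It remains to bound $P_TH_L$. Let $X=\operatorname{Im}P_TH_L\in\mathcal T$, so that $X=\Delta-\operatorname{Im}P_{T^\perp}H_L-H_S$. Using $\|P_\Omega P_{\mathcal T}\|\le1/2$, and then (3.5) and (3.13), we get
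$$
\begin{aligned}
\tfrac34\|X\|_F^2\le\langle P_{\Omega^\perp}X,X\rangle
&\le\|X\|_F\big(2\delta+\|P_{T^\perp}H_L\|_F\big)+\|X\|_\infty\|P_{\Omega^\perp}H_S\|_1\\
&\le\|X\|_F\Big(2+\frac{6\sqrt{n_2}}\gamma+8\sqrt{\frac{\mu rn_1}\gamma}\Big)\delta.
\end{aligned}
$$
By Lemma 3.4, $\|P_TH_L\|_F\le\sqrt{2/\gamma}\,\|X\|_F$. Since $\mu r\ge1$, this and (3.13) give $\|H_L\|_F\le C\gamma^{-3/2}\sqrt{\mu rn_1}\,\delta$. Finally $\|H_S\|_F\le\|H_L\|_F+2\delta$, and (3.2) follows. □

*Proof of Theorem 3.1.* By (3.6), the matrix of Theorem 3.5 satisfies
$$
\|\Lambda_0\|_\infty\le\frac{4\mu r}{\gamma\sqrt{n_1n_2}}.
$$
This is at most $\lambda/4$ when $\mu r\le\gamma\sqrt{n_2}/16$. Theorem 3.8 therefore applies for small $\rho_r$ and $\rho_s$. □

*Proof of Theorem 3.2.* (1) Fix $q\in\{\mathbf i,\mathbf j,\mathbf k\}$ and a unit vector $x\in\mathbb Q^r$. The vector $z=Ux$ is uniform on the unit sphere of $\mathbb Q^{n_1}$. The function $z^*qz$ is $2$-Lipschitz. It has mean zero, since left multiplication of $z$ by either of the other two imaginary units changes its sign. Applying Proposition 2.2(1) to its components gives $\mathbb P(|z^*qz|>1/8)\le Ce^{-cn_1}$.

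The matrix $U^*qU$ is skew-Hermitian, so its norm is the maximum of $|x^*U^*qUx|$ over unit vectors $x$. This is at most twice the maximum over a $1/4$-net. The same argument applies to $V$. Thus $\mathbb P(\beta(L_0)>1/4)\le C9^{4r}e^{-cn_2}$, which proves part 1.

(2) We may write $(U,V)=(O_1U',O_2V')$, where $(U',V')$ has the same law as $(U,V)$ and $O_1,O_2$ are independent uniform *real* orthogonal matrices. Condition on a pair $(U',V')$ of channel coherence at most $1/4$. By part 1, for small $c_2$ this excludes probability at most $Cn_1^{-10}$.

Let $\Lambda'$ be given by Theorem 3.5 for $(U',V')$, so that $\|\Lambda'\|=1$ and $\|\Lambda'\|_F\le2\sqrt r$. Real orthogonal factors preserve purity and channel coherence. Hence $\Lambda_0=O_1\Lambda'O_2^T$ has the form required in Theorem 3.8 with $\beta=1/4$. It remains to bound $\mu$ and $\|\Lambda_0\|_\infty$.

For a fixed quaternion matrix $X$ and a uniform unit vector $x\in\mathbb R^m$, Proposition 2.2(1) gives
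$$
\|Xx\|\le\frac{\|X\|_F+C\|X\|\sqrt{\log n_1}}{\sqrt m}
$$
except with probability at most $2n_1^{-12}$. Apply this to $U'^*O_1^Te_i$, to $V'^*O_2^Te_j$ and to $z_j=\Lambda'O_2^Te_j$. Then, conditionally on $O_2$, apply it to $z_j^*O_1^Te_i$. A union bound shows that, with probability at least $1-Cn_1^{-10}$, Assumption 3.1 holds with $\mu r=C(r+\log n_1)$ and
$$
\|\Lambda_0\|_\infty^2\le\frac{C(r+\log n_1)\log n_1}{n_1n_2}.
$$
For small $c_2$, all hypotheses of Theorem 3.8 hold. □

### 3.4 Sharpness

*Proof of Theorem 3.3.* When $\delta=0$, program (3.1) minimizes $\|L\|_*+\lambda\|M-\operatorname{Im}L\|_1$. If $(L_0,S_0)$ is a solution, the subdifferential sum rule and Proposition 2.1 give a pure matrix $\Lambda=UV^*+W$ with
$$
W\in T^\perp,\quad\|W\|\le1,\quad\|\Lambda\|_\infty\le\lambda,\quad|\Lambda_{ij}|=\lambda\ \text{ on }\operatorname{supp}S_0. \tag{3.14}
$$

Choose eight disjoint subsets of $\{1,\dots,n\}$, four of size $\ell$ and four of size $n/8$ (in part 1, take $\ell=1$). Let $x_0,\dots,x_3$ and $y_0,\dots,y_3$ be their respective indicator vectors, normalized to unit length.

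(1) Put $\kappa=(1+3\beta)/4$ and
$$
u=\sqrt\kappa\,y_0+\sqrt{\tfrac{1-\kappa}3}\,(y_1\mathbf i+y_2\mathbf j+y_3\mathbf k),\qquad L_0=uu^*.
$$
Then $\mu\le8$, and $u^*qu=(\kappa-\frac{1-\kappa}3)q=\beta q$ for $q\in\{\mathbf i,\mathbf j,\mathbf k\}$. The real matrix $R=y_0y_0^T$ satisfies $\langle uu^*,R\rangle=\kappa$ and $\|P_{T^\perp}R\|_*=1-\kappa$. If $W\in T^\perp$ and $uu^*+W$ is pure, then
$$
\kappa=-\langle W,R\rangle\le(1-\kappa)\|W\|.
$$
Hence $\|W\|\ge\kappa/(1-\kappa)=\theta(\beta)$. For $\beta>1/3$ this contradicts (3.14). The obstruction $\kappa>1/2$ is analogous to the one in [9, Theorem 4.2].

(2) Put $\tau=3\beta$ and
$$
u_1=\tfrac12\sum_ax_aq_a,\qquad u_2=v_1=\tfrac12\sum_ay_aq_a,
$$
$$
w=\tfrac12\big(\tau y_0+\sqrt{1-\tau^2}\,x_0+x_1\mathbf i+x_2\mathbf j+x_3\mathbf k\big),\qquad v_2=\frac{w-\tau v_1/4}{\sqrt{1-\tau^2/16}}.
$$
Since $v_1^*w=\tau/4$, both $U=[u_1,u_2]$ and $V=[v_1,v_2]$ have orthonormal columns. Let $L_0=UV^*$.

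For $q\in\{\mathbf i,\mathbf j,\mathbf k\}$, (2.1) gives
$$
U^*qU=0,\qquad v_1^*qv_1=w^*qw=0,\qquad v_1^*qw=w^*qv_1=\tau q/4.
$$
The Gram matrix of $v_1,w$ has smallest eigenvalue $1-\tau/4$. Therefore $\|V^*qV\|\le\tau/(4-\tau)\le\beta$.

The squared moduli of the entries of $u_1$, $u_2=v_1$ and $v_2$ are at most $1/(4\ell)$, $2/n$ and $5/(12\ell)$, respectively. Since $u_1$ and $u_2$ have disjoint supports,
$$
\|U^*e_i\|^2\le\frac1\ell,\qquad\|V^*e_j\|^2\le\frac1\ell,\qquad\|UV^*\|_\infty^2\le\frac1{n\ell}.
$$
These are the stated incoherence bounds.

Now let $H=x_0w^*\in T$. Then $\langle UV^*,H\rangle=\tau/8$ and $\|\operatorname{Im}H\|_1=3\ell/2$. If (3.14) holds, then
$$
\frac\tau8=\langle\Lambda,H\rangle=\langle\Lambda,\operatorname{Im}H\rangle\le\frac{3\lambda\ell}2,
$$
so $\lambda\ge\beta/(4\ell)$. On the other hand, $\lambda^2|\operatorname{supp}S_0|\le\|\Lambda\|_F^2\le n$. Hence $|\operatorname{supp}S_0|\le16n\ell^2/\beta^2$.

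(3) Let $p,q$ be distinct elements of $\{1,\mathbf i,\mathbf j,\mathbf k\}$. The map $z\mapsto(q\bar p)z(\bar pq)$ negates $p$ and $q$ and fixes the other two basis elements. Applied to $L_0$, it multiplies $U$ and $V$ on the left by elements of $\{\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$. It therefore preserves $\Sigma$, $\mu$ and $\beta(L_0)$. (Compare the norm inequality in [4, Lemma 3].)

If one channel of $L_0$ vanishes, pair it with a nonzero channel. We obtain a matrix of the same nuclear norm that differs from $L_0$ in exactly one channel. Corollary 3.6, applied to that channel, forces $\beta(L_0)\ge1/3$. □

## 4 Conclusion

When its channel coherence is below the sharp threshold $1/3$, a quaternion matrix is recovered from any three of its channels by nuclear norm minimization. Under the incoherence, rank and sparsity conditions of Theorem 3.1 or Theorem 3.2, this recovery withstands gross errors and dense noise. Complex matrices have no such property, so this is a recovery guarantee that comes from noncommutativity itself.

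The lower bounds in Theorem 3.3(1) and (2) concern the convex program, and other estimators may go further. We do not claim that the factor $\mu rn_1$ in (3.2) is optimal. It also remains to find the exact ratio $r/n$ up to which nuclear norm minimization recovers the missing channel of a random matrix. Theorem 3.2(1) and Corollary 3.6 show that this ratio is positive.
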